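# A Short Proof of the Suboptimality Bound for Offline Policy Learning with Weight Clipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight clipping protects offline policy learning from the noise caused by rarely assigned treatments. Liu, Qin, Liu, Chou, and Pang (2026) choose the clipping threshold of a doubly robust estimator by minimizing an empirical bound on its mean squared error. Their main theorem bounds the suboptimality of the resulting linear policy. We give a short, self-contained proof of that theorem. It applies one elementary exponential inequality twice and covers all policies and thresholds at once, so the data-driven threshold never has to be shown to approximate its oracle counterpart. The proof also removes the sample-size condition and two remainder terms, and it improves the constant.

*Key words:* policy learning, weight clipping, exponential inequalities

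## 1. Introduction

Hospitals, online platforms, and public agencies often design personalized decision rules from records collected under an earlier rule. A common approach estimates the value of every candidate policy by reweighting these records and then selects the policy with the best estimate. When a treatment was seldom assigned, a few observations carry very large weights, and a poor policy can win by chance.

Weight clipping discards weights above a threshold and relies on a fitted reward model for the affected observations (Wang et al. 2017). Liu et al. (2026) build a learning algorithm on this idea, called Optimized Clipped Doubly Robust Learning (OCDRL). For each policy, the algorithm selects the threshold that minimizes an empirical bound on the mean squared error (MSE). Their Theorem 1 bounds its suboptimality in terms of this empirical criterion and an oracle version of it, in which the treatment assignments are averaged out.

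Two features make the theorem difficult. The bound must not scale with the largest possible weight. In addition, the two criteria are evaluated at different thresholds, each at its own minimizer, and the empirical minimizer depends on the observed treatments. In this paper, we handle both features with one inequality.

### 1.1. Main Results and Contributions

(a) **A simpler proof.** The original proof rests on five lemmas: a symmetrization of a self-normalized process, a pair of Chebyshev estimates for the auxiliary sample, a Rademacher tail bound, a second symmetrization for the covariates, and a sample-average-approximation argument comparing the two thresholds. It also invokes Natarajan's lemma and a bound on the Natarajan dimension. We replace the five lemmas with one, which follows from the inequalities of Jensen and Markov. The only other ingredient is a classical count of sign patterns, whose proof we include.

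(b) **No comparison of thresholds.** An importance weight has conditional mean one, however large its variance. Our inequality lets us charge each observation for either its first or its second moment, and the oracle threshold merely specifies which to use. This choice is unrelated to the threshold used by the estimator.

(c) **A stronger conclusion.** The resulting bound holds for every sample size. It omits the approximation tolerance $\omega$, the higher-order term $\Delta$, and one factor of the reward bound $M$.

### 1.2. Related Work

*Guarantees for policy learning under weak overlap.* The closest work is Liu et al. (2026), to whom the algorithm and the theorem are due. We know of no other proof of their result. Their symmetrization argument parallels the analysis of unclipped estimators by Jin et al. (2025), which also produces a higher-order term. Gabbianelli et al. (2023) give short exponential-moment proofs for the implicit exploration estimator with a fixed smoothing parameter. Their smoothed coverage ratio plays a role similar to that of the truncated sum in (5) below.

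*Techniques for uniform concentration.* The method behind our Lemma 1 is known. Catoni (2004, Sections 2 and 4) averages an exponential over exchanges with an auxiliary sample and then removes that sample by Jensen's inequality. Panchenko (2003) uses a related convexity argument to obtain uniform bounds involving both empirical and expected squares. For martingales, see de la Peña (1999) on symmetric increments, and Bercu and Touati (2008) and Delyon (2009) on bounds with both kinds of squares. Our adaptation retains the linear growth of $\log\cosh$ in the auxiliary sample, which is what makes the observation in (b) available.

## 2. Preliminaries on Weight-Clipping-Based Policy Learning

We use the setting of Liu et al. (2026).

### 2.1. Offline Data

The data are i.i.d. triples $O_s=(X^s,D_s,Y_s)$, $s\in[N]$, consisting of covariates in $\mathbb R^p$, a treatment in $[J]$ with $J\ge2$, and a reward $Y_s=Y_s(D_s)$. The propensity score $e(\xi,j)=\mathbb P(D_s=j\mid X^s=\xi)$ is known. The mean reward $\mu(\xi,j)=\mathbb E[Y_s(j)\mid X^s=\xi]$ is unknown.

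**Assumption 1.**

- (A) *Unconfoundedness:* each $Y_s(j)$ is independent of $D_s$ given $X^s$.
- (B) *Overlap:* $e(\xi,j)\ge\eta>0$ for all $\xi$ and $j$.
- (C) *Bounded reward:* $Y_s\in[0,M]$, where $M\ge1$.

OCDRL fits a reward model $\widehat\mu$ with values in $[0,M]$ on a separate sample. We condition on that sample and regard $\widehat\mu$ as fixed. Nothing is assumed about its accuracy.

### 2.2. Policy Class and Performance Metric

The linear class $\mathcal G$ consists of the policies
$$
g(\xi)=\operatorname*{argmax}_{j\in[J]}\,(\xi^\top\beta^j+b_j),\qquad \beta^j\in\mathbb R^p,\ b_j\in\mathbb R,
$$
with ties resolved in favor of the smallest index. The intercepts may be free or prescribed. The value of $g$ is $\Psi(g)=\mathbb E[\mu(X,g(X))]$. Its suboptimality is $\mathcal L(g,\mathcal G)=\Psi(g^*)-\Psi(g)$, where $g^*$ maximizes $\Psi$ over $\mathcal G$.

### 2.3. Policy Evaluation with Optimized Clipping

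For a policy $g$, define the inverse propensity scores and the importance weights by
$$
C_s=\frac1{e(X^s,g(X^s))}\ge1,\qquad W_s=C_s\,\mathbf 1\{D_s=g(X^s)\}.
$$
Write $\mu_s=\mu(X^s,g(X^s))$ and $\widehat\mu_s=\widehat\mu(X^s,g(X^s))$. The clipped doubly robust estimator with threshold $\tau\in[0,1/\eta]$ is
$$
\widehat\Psi(g,\tau)=\frac1N\sum_{s=1}^N(\widehat\mu_s+R_s),\qquad R_s=W_s\,\mathbf 1\{C_s\le\tau\}\,(Y_s-\widehat\mu_s).
$$
Its bias and variance are measured by
$$
K(g,\tau)=\#\{s:C_s>\tau\},\qquad
\widehat V(g,\tau)=\sum_{s:\,C_s\le\tau}W_s^2,\qquad
\widetilde V(g,\tau)=\sum_{s:\,C_s\le\tau}C_s .
$$
The empirical and oracle MSE criteria are
$$
\widehat B=\frac{M^2}{N^2}\big(K^2+\widehat V\big),\qquad
\widetilde B=\frac{M^2}{N^2}\big(K^2+\widetilde V\big).
$$
Let $\widehat\tau(g)$ and $\widetilde\tau(g)$ be any minimizers of $\widehat B(g,\cdot)$ and $\widetilde B(g,\cdot)$, respectively.

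The algorithm uses a threshold $\tau_c(g)$ that minimizes $K^2+c\widehat V$. Liu et al. take $c=2$ when defining the estimator and $c=1$ when stating their theorem, so we allow either value. Since $K=N$ and $\widehat V=0$ at $\tau=0$, in both cases
$$
\widehat B(g,\tau_c(g))\le\frac{M^2}{N^2}\min_\tau\big\{K(g,\tau)^2+c\widehat V(g,\tau)\big\}
\le\min\big\{M^2,\ 2\widehat B(g,\widehat\tau(g))\big\}.\tag{1}
$$

Write $\widehat\Psi(g)=\widehat\Psi(g,\tau_c(g))$. As in the original theorem, the learned policy $\widehat g$ is a global maximizer of $\widehat\Psi(g)$ over $\mathcal G$, and $g^\dagger$ is a maximizer of $|\widehat\Psi(g)-\Psi(g)|$.

## 3. Statistical Properties

Fix $\delta\in(0,1]$ and put
$$
\Lambda=2J(p+1)\log(NJ^2)+2\log(16/\delta),\qquad \Delta(g,\tau)=M^2(\tau/N)^{3/2}.
$$
Theorem 1 of Liu et al. (2026) assumes $\upsilon\ge12M\sqrt\Lambda$, $\omega>0$, and $N\ge(2\sigma^2/\omega)\log(2N/\delta)$, where $\sigma$ is a sub-Gaussian parameter specified in their appendix. It asserts that, with probability at least $1-\delta$,
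$$
\mathcal L(\widehat g,\mathcal G)\le\min\Big\{2\upsilon\max\big\{\widehat B(g^\dagger,\widehat\tau(g^\dagger))^{1/2},\ \widetilde B(g^\dagger,\widetilde\tau(g^\dagger))^{1/2}+\omega^{1/2},\ \Delta(g^\dagger,\widehat\tau(g^\dagger))^{1/2}\big\},\ M\Big\}.\tag{2}
$$
We obtain this from a bound on the estimation error that is uniform in the threshold as well as the policy.

**Theorem 1.** *Let Assumption 1 hold and let $N\ge1$. With probability at least $1-\delta$, every $g\in\mathcal G$ and every $\tau\in[0,1/\eta]$ with $\widehat B(g,\tau)\le M^2$ satisfy*
$$
|\widehat\Psi(g,\tau)-\Psi(g)|\le7\sqrt\Lambda\,\max\big\{\widehat B(g,\tau),\ \widetilde B(g,\widetilde\tau(g))\big\}^{1/2}.\tag{3}
$$

By (1), the threshold selected by the algorithm always meets the condition $\widehat B\le M^2$. This gives the suboptimality bound.

**Corollary 1.** *Let Assumption 1 hold and let $N\ge1$. With probability at least $1-\delta$,*
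$$
\mathcal L(\widehat g,\mathcal G)\le\min\Big\{20\sqrt\Lambda\,\max\big\{\widehat B(g^\dagger,\widehat\tau(g^\dagger)),\ \widetilde B(g^\dagger,\widetilde\tau(g^\dagger))\big\}^{1/2},\ M\Big\}.\tag{4}
$$
*In particular, (2) holds for all $\upsilon\ge12M\sqrt\Lambda$ and all $\omega\ge0$, with no condition on $N$.*

The following calculation explains why the two thresholds in (3) need not be related. Let $\mathbb E_X$ denote expectation given $X^1,\dots,X^N$, with $g$ and $\tau$ held fixed. Then $\mathbb E_XW_s=1$ and $\mathbb E_XW_s^2=C_s$. Hence, for every $\lambda>0$ and every threshold $t$,
$$
\sum_{s=1}^N\mathbb E_X\min\{\lambda W_s^2,\,W_s\}\le\sum_{s=1}^N\min\{\lambda C_s,\,1\}\le\lambda\widetilde V(g,t)+K(g,t).\tag{5}
$$
Our deviation bound involves moments of the weights only through the left side of (5), which contains no threshold. We may therefore take $t=\widetilde\tau(g)$, whatever threshold the estimator uses. The complete proofs are in the appendices.

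## 4. Concluding Remarks

The statistical guarantee for OCDRL follows from one exponential inequality and the first two moments of the importance weights. In the original argument, $\Delta$ comes from a deviation bound for the squared weights, while $\omega$ and the sample-size condition come from comparing the two thresholds. Neither step is needed here. Because (3) holds on a single event, the dependence of $g^\dagger$ and of the selected threshold on the data requires no separate treatment.

## Appendix A. Proofs of Statements in Section 3

### A.1. Proof of Theorem 1

We use two lemmas, both proved in Appendix B. Function classes are understood to be jointly Borel in the observation and a Euclidean parameter, as ours are. The suprema below are then measurable in the completed probability space.

**Lemma 1.** *Let $O_1,\dots,O_N$ be independent, not necessarily identically distributed, and let $(O'_1,\dots,O'_N)$ be an independent copy of this sample. Let $\mathcal F$ be a class of bounded real functions that almost surely has at most $m$ distinct restrictions to these $2N$ points. For any $\Lambda>0$, with probability at least $1-2m\exp(-\Lambda)$, every $f\in\mathcal F$ satisfies*
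$$
\Big|\sum_{s=1}^N\big(f(O_s)-\mathbb Ef(O_s)\big)\Big|\le\Lambda+\sum_{s=1}^Nf(O_s)^2+\sum_{s=1}^N\mathbb E\min\{f(O_s)^2,\,|f(O_s)|\}.
$$

**Lemma 2.** *On any $n\ge1$ covariate vectors, $\mathcal G$ induces at most $(nJ^2)^d$ treatment assignments, where $d=J(p+1)$.*

Both sides of (3) scale linearly with the rewards, so we may assume $M=1$. Then $|R_s|\le W_s\mathbf 1\{C_s\le\tau\}$. Unconfoundedness gives $\mathbb E_XR_s=\mathbf 1\{C_s\le\tau\}(\mu_s-\widehat\mu_s)$, and therefore
$$
N\big(\widehat\Psi(g,\tau)-\Psi(g)\big)
=\underbrace{\sum_{s}(R_s-\mathbb E_XR_s)}_{\text{(i)}}
+\underbrace{\sum_{s}(\mu_s-\Psi(g))}_{\text{(ii)}}
+\underbrace{\sum_{s:\,C_s>\tau}(\widehat\mu_s-\mu_s)}_{\text{(iii)}}.\tag{6}
$$
Term (iii) is at most $K(g,\tau)$ in absolute value.

**Step 1: Bound terms (i) and (ii).** Put $H=(NJ^2)^d$ and let $\lambda$ range over the $N$ values $\sqrt\Lambda/k$, $k\in[N]$. We apply Lemma 1 to two classes.

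- Conditionally on the covariates, apply it to the functions $O_s\mapsto\lambda R_s$, indexed by $(\lambda,g,\tau)$. The copy has the same covariates as the sample. A restriction is thus determined by $\lambda$, the assignment $(g(X^s))_{s\le N}$, and the set $\{s:C_s\le\tau\}$. Each assignment allows at most $N+1$ such sets, so Lemma 2 gives at most $N(N+1)H$ restrictions.
- Unconditionally, apply it to the functions $O_s\mapsto\lambda\mu_s$, indexed by $(\lambda,g)$. Lemma 2 with $n=2N$ gives at most $2^dNH$ restrictions.

Both counts are at most $H^2$, because $H\ge(4N)^d$ and $d\ge2$. The total failure probability is therefore at most $4H^2\exp(-\Lambda)=4(\delta/16)^2\le\delta$.

Outside the failure event, divide the two inequalities by $\lambda$. In the first, use $|R_s|\le W_s\mathbf 1\{C_s\le\tau\}$ and (5) with $t=\widetilde\tau(g)$. In the second, use $0\le\mu_s\le1$. For all $g$, all $\tau$, and all $N$ values of $\lambda$, we obtain
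$$
\begin{aligned}
|\text{(i)}|&\le\Lambda/\lambda+\lambda\widehat V(g,\tau)+\lambda\widetilde V(g,\widetilde\tau(g))+K(g,\widetilde\tau(g)),\\
|\text{(ii)}|&\le\Lambda/\lambda+2\lambda N.
\end{aligned}\tag{7}
$$

**Step 2: Choose $\lambda$.** Take any $(g,\tau)$ with $\widehat B(g,\tau)\le1$, and set
$$
r=N\max\big\{\widehat B(g,\tau),\ \widetilde B(g,\widetilde\tau(g))\big\}^{1/2}.
$$
By definition, $K(g,\tau)$ and $K(g,\widetilde\tau(g))$ are at most $r$, while $\widehat V(g,\tau)$ and $\widetilde V(g,\widetilde\tau(g))$ are at most $r^2$.

We also have $\sqrt N\le r\le N$. The lower bound holds because $C_s\ge1$ gives $K^2+\widetilde V\ge K+(N-K)=N$ at every threshold. The upper bound holds because $\widehat B(g,\tau)\le1$ and $\widetilde B(g,\widetilde\tau(g))\le\widetilde B(g,0)=1$.

Thus $k=\lceil r\rceil$ belongs to $[N]$, and $k/r\in[1,2]$. With $\lambda=\sqrt\Lambda/k$, equations (6) and (7) yield
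$$
N|\widehat\Psi(g,\tau)-\Psi(g)|\le\frac{2\Lambda}{\lambda}+4\lambda r^2+2r
=2r\sqrt\Lambda\Big(\frac kr+\frac{2r}k\Big)+2r\le7r\sqrt\Lambda .
$$
The last step uses $x+2/x\le3$ on $[1,2]$ and $\Lambda\ge2\log16>4$. Dividing by $N$ proves (3). ∎

### A.2. Proof of Corollary 1

Since $\widehat\Psi(\widehat g)\ge\widehat\Psi(g^*)$,
$$
\mathcal L(\widehat g,\mathcal G)\le\big(\Psi(g^*)-\widehat\Psi(g^*)\big)+\big(\widehat\Psi(\widehat g)-\Psi(\widehat g)\big)\le2\,|\widehat\Psi(g^\dagger)-\Psi(g^\dagger)|.
$$
On the event of Theorem 1, apply (3) at $(g^\dagger,\tau_c(g^\dagger))$ and use (1). This gives the first bound in (4), with constant $14\sqrt2<20$. The bound $M$ holds because all policy values lie in $[0,M]$. Finally, $2\upsilon\ge24M\sqrt\Lambda\ge20\sqrt\Lambda$, so (4) implies (2). ∎

Since $\widehat\tau$ minimizes $\widehat B$, (4) also implies (2) when $\widehat\tau$ in (2) is read as the algorithm's threshold $\tau_2$.

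## Appendix B. Proofs of Auxiliary Lemmas

### B.1. Proof of Lemma 1

Put $\phi(b)=\min\{b^2,|b|\}$. The function $\log\cosh x$ is even, convex, and at most $\min\{x^2/2,|x|\}$. Hence
$$
\log\cosh(a-b)\le\tfrac12\log\cosh(2a)+\tfrac12\log\cosh(2b)\le a^2+\phi(b).\tag{8}
$$

Let $u_s(f)=f(O_s)-f(O'_s)$ and
$$
T=\sup_{f\in\mathcal F}\prod_{s=1}^N\frac{\exp u_s(f)}{\cosh u_s(f)}.
$$
Exchanging $O_s$ and $O'_s$ preserves the joint law and changes the sign of $u_s(f)$ for every $f$. So, for independent uniform signs $\rho_1,\dots,\rho_N$,
$$
\mathbb ET=\mathbb E\,\mathbb E_\rho\sup_{f\in\mathcal F}\prod_{s=1}^N\frac{\exp(\rho_su_s(f))}{\cosh u_s(f)}\le m.
$$
Indeed, once both samples are fixed, the supremum ranges over at most $m$ positive functions of $\rho$, each with mean one.

Let $\mathbb E'$ denote integration over the copy alone. By Markov's inequality, $\log\mathbb E'T\le\Lambda$ with probability at least $1-m\exp(-\Lambda)$. On this event, Jensen's inequality and (8) give, for every $f\in\mathcal F$,
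$$
\Lambda\ge\mathbb E'\sum_{s=1}^N\big(u_s(f)-\log\cosh u_s(f)\big)
\ge\sum_{s=1}^N\big(f(O_s)-\mathbb Ef(O_s)-f(O_s)^2-\mathbb E\phi(f(O_s))\big).
$$
The same argument for $-\mathcal F$ and a union bound complete the proof. ∎

### B.2. Proof of Lemma 2

This is the classical count for hyperplane arrangements (cf. Buck 1943). An assignment is determined by the signs, in $\{-,0,+\}$, of the $q=n\binom J2$ pairwise score differences. Each difference is a linear function of $(\beta^j,b_j)_{j\in[J]}\in\mathbb R^d$.

Let $S(q,d)$ be the largest number of sign patterns of $q$ affine functions on $\mathbb R^d$, so that $S(0,d)=S(q,0)=1$. The patterns of the first $q-1$ functions partition $\mathbb R^d$ into convex cells. If the last function is constant, it splits no cell. Otherwise it splits only cells that meet its zero hyperplane, each into at most three parts, and there are at most $S(q-1,d-1)$ such cells. By induction,
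$$
S(q,d)\le S(q-1,d)+2S(q-1,d-1)\le(2q-1)^d+2(2q-1)^{d-1}\le(2q+1)^d.
$$
Since $2q+1=nJ(J-1)+1\le nJ^2$, the lemma follows. ∎
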